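\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pol}[1]{\mathbb{C}_{\le #1}[z]}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\PPR}{\textsf{LS-PPR}}
\newcommand{\AGCD}{\textsf{AGCD}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\real}{real}

\begin{document}
\begin{frontmatter}
\title{Noisy polarimetric phase retrieval and approximate GCD:\\
global algorithm and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise turns polarimetric phase retrieval, and the greatest common divisor (GCD) computation behind it, into nonconvex least-squares problems.
This work gives upper and lower bounds on the worst-case cost of solving both problems globally, for one-dimensional complex signals and the Euclidean norm.
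Consider data of norm at most one with $M$ frequencies or coefficients, and let $B=\log_2(M/\varepsilon)$.
We give a deterministic algorithm whose residual is within $\varepsilon$ of the global minimum and which runs in time $2^{O(B^2\log M)}$.
This is quasi-polynomial in $M/\varepsilon$, whatever the noise level and the degree of the common divisor.
Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(B^2/\log B)}$, so the power of $B$ is optimal and no algorithm is polynomial in $M/\varepsilon$.
Finally, approximating the minimal residual within a factor $2^{M^k}$ is NP-hard for every fixed $k$.
The polarimetric results hold for every fixed family of polarizers, with algebraic entries, that determines the Stokes parameters.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A one-dimensional signal is in general not determined by the magnitude of its Fourier transform.
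Uniqueness is generically restored when two signals and their interferences are measured \cite{raz,jaganathan}.
Flamant, Usevich, Clausel and Brie \cite{flamant} formulated such measurements in terms of polarizers, under the name \emph{polarimetric phase retrieval} (PPR).
They showed that the noiseless problem is governed by the greatest common divisor (GCD) of the correlation polynomials; see also \cite{usevich23}.
For noisy data they proposed Sylvester-matrix methods, a semidefinite relaxation and a gradient method.
None of these is guaranteed to find the least-squares solution, which is the maximum likelihood estimate in their Gaussian noise model.
They left structured low-rank approximation and better performance at low signal-to-noise ratio (SNR) to future work.
This raises a basic question: can the noisy problem be solved globally, and at what cost?
For a single one-dimensional signal the answer is known, since least squares is then a convex problem in the autocorrelation \cite{huang}.

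The same question is much older for the GCD itself.
The \emph{approximate GCD} problem asks for the pair of polynomials nearest to a given pair that has a common divisor of prescribed degree.
Its study goes back to \cite{schonhage,corless}, and \cite{usevich17} reviews the many local methods.
Karmarkar and Lakshman \cite{karmarkar} gave a global algorithm whose cost is exponential in the degree of the divisor.
Other global approaches use subdivision \cite{cheze} or compute all critical points \cite{ottaviani}.
Polynomial-time methods are available under a gap condition on singular values \cite{emiris}, or when distance is measured between roots rather than coefficients \cite{pan}.
Hardness is known for neighboring problems: weighted low-rank approximation \cite{gillis}, exact GCDs of sparse polynomials of exponential degree \cite{plaisted,cao}, and phase retrieval with a prescribed sample \cite{sahinoglou} or from few values \cite{przybylek}.
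To our knowledge, neither a subexponential global algorithm nor a hardness proof was available for the approximate GCD of two dense polynomials with a divisor of arbitrary degree, or for least-squares PPR.

This work supplies both, for complex coefficients and the Euclidean norm.
Let $M$ be the number of frequencies or coefficients, let the data have norm at most one, and let $B=\log_2(M/\varepsilon)$.
For PPR we fix polarizers that determine the Stokes parameters.
We first show that both problems can be solved to additive accuracy $\varepsilon$ in time $2^{O(B^2\log M)}$, with no assumption on noise, conditioning or root separation.
We then show that, under the Exponential Time Hypothesis, time $2^{o(B^2/\log B)}$ is impossible.
Under this hypothesis the two problems are therefore quasi-polynomial in $M/\varepsilon$, but not polynomial.
We also show that approximating the minimal residual within any factor of the form $2^{M^k}$ is NP-hard.

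The algorithm sweeps the unit circle and chooses the roots sector by sector.
Its analysis uses the expansions of the fast multipole method \cite{greengard}, counted as in the entropy bounds for analytic functions of \cite{kolmogorov}.
It also uses list trimming as for the subset sum problem \cite{ibarra}, and dynamic programming across cuts of low rank, in the spirit of \cite{cunningham}.
The lower bounds encode binary variables as choices between reflected roots, an idea found in \cite{sahinoglou}.
The main new difficulty is to make nearly $B^2$ such variables interact using only $B$ bits of accuracy.

The two problems are stated in Section~\ref{sec:model}.
Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:conclusion} discusses what remains open, and \ref{app:reduction} contains the perturbation analysis shared by the lower bounds.

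\section{Least-squares models}
\label{sec:model}

\subsection{General formulation}

Let $\Pol{n}$ be the space of polynomials of degree at most $n$, and let $\|\cdot\|$ be the Euclidean norm of the coefficients.
We write $\jmath=\sqrt{-1}$, and we call $\omega_m=e^{-2\pi\jmath m/M}$, $0\le m<M$, the \emph{nodes}.
A bivariate signal of length $N\ge2$ is a vector $\mathbf{X}(z)=(X_1(z),X_2(z))^\top$ with entries in $\Pol{N-1}$.

Fix unit vectors $\mathbf{b}_0,\dots,\mathbf{b}_{P-1}\in\C^2$, the polarizers.
As in \cite{flamant}, we assume that
\begin{equation}
\text{the matrices }\mathbf{b}_p\mathbf{b}_p^\herm\text{ span the real space of $2\times2$ Hermitian matrices.}
\tag{$\mathcal{H}$}\label{eq:H}
\end{equation}
We take their entries to be algebraic numbers, so that they can be computed to any precision.
All implied constants may depend on the polarizers.
Given $M\ge N$ and real measurements $y_{m,p}$, the least-squares PPR problem is
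\begin{equation}
\text{minimize }\ \Res=\Big(\sum_{m,p}\big(y_{m,p}-|\mathbf{b}_p^\top\mathbf{X}(\omega_m)|^2\big)^2\Big)^{1/2}
\ \text{ over } X_1,X_2\in\Pol{N-1}.
\tag{\PPR}
\end{equation}
Given $A_1,A_2\in\Pol{N-1}$ and $0\le D<N$, the approximate GCD problem is
\begin{equation}
\begin{split}
&\text{minimize }\ \Res=\big(\|A_1-QR_1\|^2+\|A_2-QR_2\|^2\big)^{1/2}\\
&\text{over } Q\in\Pol{D},\quad R_1,R_2\in\Pol{N-1-D}.
\end{split}
\tag{\AGCD}
\end{equation}
For \AGCD{} we set $M=N$.
Common roots at infinity are allowed, as in \cite{flamant,usevich17}.
By Sylvester's theorem, \AGCD{} is the problem of finding the nearest Sylvester matrix, in Frobenius norm, with rank defect at least $D$.

In both problems we denote the minimum of $\Res$ by $\Delta$.
It is the distance from the data to a closed cone, so it is positively homogeneous and $1$-Lipschitz in the data.
An instance is \emph{normalized} if its data vector has norm at most one; then $\Delta\le1$.
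For $0<\varepsilon\le1/2$, an \emph{$\varepsilon$-solution} is a feasible point with $\Res\le\Delta+\varepsilon$, and we put
\[
B=\log_2(M/\varepsilon).
\]
Data have rational real and imaginary parts, and time is counted in bit operations.
When an $\varepsilon$-solution is sought, we assume that the data have been rounded to $O(B)$ bits per entry.

\subsection{Moving the roots of a polynomial}

Every nonzero $F\in\Pol{n}$ is a constant times exactly $n$ \emph{elementary factors}.
Each is of one of the two kinds
\begin{equation}\label{eq:factors}
1-\bar\beta z\qquad\text{or}\qquad z-\beta,\qquad |\beta|\le1.
\end{equation}
A root at infinity is a factor of the first kind with $\beta=0$.
Roots can be exponentially sensitive to the coefficients, but the converse dependence is mild.

\begin{lemma}\label{lem:move}
Let $F\in\Pol{n}$ be a constant times $n$ factors of the form $1-\bar\beta z$ or $z-\beta$, with $\beta\in\C$.
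The quotient of $F$ by any one factor has norm at most $n\|F\|$.
If every $\beta$ is moved by at most $\eta\le n^{-2}$, then $F$ changes by at most $2n^2\eta\|F\|$.
\end{lemma}
\begin{proof}
Let $S$ delete the constant coefficient and divide by $z$.
If $F(\beta)=0$, then $F/(z-\beta)=\sum_{l=1}^n\beta^{l-1}S^lF$, which has norm at most $n\|F\|$ when $|\beta|\le1$.
Reversing the coefficients gives the same bound for $1-\bar\beta z$.
A factor with $|\beta|>1$ is an elementary factor of the other kind times a constant of modulus $|\beta|$, so the bound holds for it too.
Hence moving one $\beta$ changes $F$ by at most $n\eta\|F\|$.
Moving them in turn changes it by at most $((1+n\eta)^n-1)\|F\|\le2n^2\eta\|F\|$.
\end{proof}

\section{Solving \PPR{} and \AGCD: a global algorithm}
\label{sec:algo}

The factors $Q,R_1,R_2$ can vary by an exponential ratio along the unit circle even when their products do not.
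We therefore work with logarithms, which are sums of contributions of single roots.

\subsection{Root configurations and their potentials}

Fix $0<\eta\le M^{-3}$.
Let $\mathcal{B}$ be the set of points of $\eta(\Z+\jmath\Z)$ of modulus at most $1-\eta$.
Every point of the closed unit disc is within $3\eta$ of $\mathcal{B}$.
Assign each $\beta\in\mathcal{B}$ to a nearest node, and call the index of this node the \emph{sector} of $\beta$.

A \emph{configuration} $\nu$ is a multiset of at most $2M$ points of $\mathcal{B}$, each carrying one of six colors.
The colors will record which polynomial a factor belongs to, and its kind.
The \emph{type} of $\nu$ lists the number of points of each color.
Its \emph{potential} $U_\nu(m)\in\C^6$ has, for each color, the entry
\[
\sum_{\beta\in\nu\text{ of that color}}\Log(1-\bar\beta\omega_m),
\]
where $\Log$ is the principal logarithm.
Types and potentials are additive in $\nu$.
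Potentials are compared in the maximum norm.

The next lemma shows that the roots in a range of sectors have few distinguishable effects on the rest of the circle.

\begin{lemma}\label{lem:entropy}
Let $I$ be a set of consecutive indices.
The configurations with all sectors in $I$ can be split into $2^{O(\log M\,\log^2(1/\eta))}$ classes, within each of which the potentials differ by at most $\eta/2$ at every $m\notin I$.
If $I$ is a single index, the same holds at every $m$.
\end{lemma}
\begin{proof}
We may assume that $I$ is nonempty.
Let $\Sigma$ be the cone of points $\rho\,\omega_me^{\jmath\theta}$ with $\rho\ge0$, $m\in I$ and $|\theta|\le\pi/M$.
It contains $1/\bar\beta$ for every nonzero $\beta$ with sector in $I$.
The distance to $\Sigma$ of a node outside $I$ lies in $[2/M,1]$.
The nodes at distance in $[s,2s)$ lie on at most two arcs of length $O(s)$.
They are covered by $O(1)$ discs of radius $s/2$ centered at such nodes.
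Letting $s$ run over powers of two, we cover all nodes outside $I$ with $O(\log M)$ discs.

For a node $\omega$ in such a disc, with center $\omega^*$, we have
\[
\Log(1-\bar\beta\omega)=\Log(1-\bar\beta\omega^*)-\sum_{l\ge1}\frac1l
\Big(\frac{s\bar\beta}{1-\bar\beta\omega^*}\Big)^l\Big(\frac{\omega-\omega^*}{s}\Big)^l .
\]
The first parenthesis has modulus at most $1$ and the second at most $1/2$.
The branches agree by continuity along the segment from $\omega^*$ to $\omega$.
Each entry of the potential is thus a series $\sum_l u_l((\omega-\omega^*)/s)^l$ with $|u_l|\le2M$ for $l\ge1$ and $|u_0|=O(M\log(1/\eta))$.
Truncation after $O(\log(1/\eta))$ terms leaves an error of at most $\eta/8$.

Classify configurations by locating each retained coefficient in a grid of cells of diameter $\eta/8$.
There are $O(\log M\log(1/\eta))$ coefficients, each with $\eta^{-O(1)}$ possible cells.
Within a class the potentials differ by at most $2\eta/8+2\eta/8=\eta/2$.
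If $I=\{m\}$, we classify by the value $U_\nu(m)$ as well.
\end{proof}

\subsection{Sweeping the unit circle}

\begin{proposition}\label{prop:graph}
Given a type $\mathbf{n}$, one can build in time $2^{O(\log M\log^2(1/\eta))}$ a directed multigraph with layers $0,\dots,M$.
Each edge from layer $m$ to layer $m+1$ carries a configuration and a vector $V_m\in\C^6$.
The paths from the first layer to the last satisfy the following.
\begin{enumerate}
\item[1)] For every configuration $\nu$ of type $\mathbf{n}$, some path has $V_m=U_\nu(m)+O(M^2\eta)$ for all $m$.
\item[2)] For every path, the union $\nu$ of the configurations on its edges has type $\mathbf{n}$, and $V_m=U_\nu(m)+O(M^2\eta)$ for all $m$.
\end{enumerate}
\end{proposition}
\begin{proof}
Round each number $\Log(1-\bar\beta\omega_m)$ once, to within $\eta/(20M)$.
The potentials stay additive and move by at most $\eta/10$.
We use these rounded potentials throughout the proof.

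For a set $I$ of consecutive indices, compare potentials at the indices specified in Lemma~\ref{lem:entropy}.
We build a list $\mathcal{L}(I)$ in $2M$ rounds, starting from the empty configuration.
In each round, add one colored point with sector in $I$, in every possible way, to each configuration kept in the previous round.
Then keep greedily a maximal subfamily in which any two members have different types or potentials more than $\eta$ apart.
The list $\mathcal{L}(I)$ consists of everything kept.
It has at most one member of each type in each class of Lemma~\ref{lem:entropy}, which bounds its size and the time needed to build it.
By induction on the number of points, every configuration with sectors in $I$ has a \emph{representative} in $\mathcal{L}(I)$, of the same type and with potential within $\xi=2M\eta$.

The vertices of layer $m$ are the pairs
\[
(\mu_m,\mu'_m)\in\mathcal{L}(\{0,\dots,m-1\})\times\mathcal{L}(\{m,\dots,M-1\})
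\]
whose types add up to $\mathbf{n}$.
An edge carrying $\nu_m\in\mathcal{L}(\{m\})$ joins $(\mu_m,\mu'_m)$ to $(\mu_{m+1},\mu'_{m+1})$ when the types of $\mu_m$ and $\nu_m$ add up to that of $\mu_{m+1}$, and
\begin{equation}\label{eq:edges}
\begin{aligned}
|U_{\mu_{m+1}}(l)-U_{\mu_m}(l)-U_{\nu_m}(l)|&\le3\xi\qquad\text{for } l>m,\\
|U_{\mu'_m}(l)-U_{\mu'_{m+1}}(l)-U_{\nu_m}(l)|&\le3\xi\qquad\text{for } l<m.
\end{aligned}
\end{equation}
Its vector is $V_m=U_{\mu_m}(m)+U_{\nu_m}(m)+U_{\mu'_{m+1}}(m)$.

For 1), let $\mu_m$, $\nu_m$ and $\mu'_m$ represent the parts of $\nu$ in the sectors below $m$, equal to $m$, and at least $m$.
Then \eqref{eq:edges} holds and $|V_m-U_\nu(m)|\le3\xi$.

For 2), note that $\mu_0$ and $\mu'_M$ are empty, so the union has type $\mathbf{n}$.
Summing the first line of \eqref{eq:edges} over the edges before $m$ shows that $U_{\mu_m}(m)$ is within $3m\xi$ of $\sum_{l<m}U_{\nu_l}(m)$.
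Likewise, $U_{\mu'_{m+1}}(m)$ is within $3(M-1-m)\xi$ of $\sum_{l>m}U_{\nu_l}(m)$.
Hence $|V_m-U_\nu(m)|\le3M\xi$.
\end{proof}

\subsection{Global optimality}

\begin{theorem}[Global solution in quasi-polynomial time]\label{thm:upper}
A deterministic algorithm computes an $\varepsilon$-solution of every normalized instance of \AGCD{} in time $2^{O(B^2\log M)}$.
The same holds for \PPR{}, for fixed polarizers satisfying \eqref{eq:H}.
\end{theorem}
\begin{proof}
Put $(F_1,F_2)=(QR_1,QR_2)$ or $(X_1,X_2)$.
In both problems
\[
\Res^2=\sum_{m=0}^{M-1}\ell_m\big(F_1(\omega_m),F_2(\omega_m)\big)
\]
for explicit functions $\ell_m\ge0$; for \AGCD{} this is Parseval's identity.
We use this formula to define $\Res$ for an arbitrary array of $2M$ samples.
If $\Res\le2$, then all samples are $O(\sqrt M)$.
For \PPR{} this holds because the polarizers span $\C^2$.
Moreover, $\Res$ is $M^{O(1)}$-Lipschitz on arrays of norm $M^{O(1)}$.
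Take $\eta=2^{-\lceil CB\rceil}$, with $C$ a large constant.

\emph{Rounding a minimizer.}
Start from a minimizer.
If $\|F_i\|<\eta$, replace $R_i$ or $X_i$ so that $\|F_i\|=\eta$, first replacing $Q$ by $1$ if it is zero.
Factor $Q,R_1,R_2$, or $X_1,X_2$, as in \eqref{eq:factors}.
Then $F_i$ is $e^{s_i}$ times a product of $N-1$ elementary factors.
This product has norm at most $2^N$, and at least $1$ by Jensen's formula.
So we may take $|s_i|=O(M+\log(1/\eta))$.
Round $s_1,s_2$ to $\eta(\Z+\jmath\Z)$ and every $\beta$ to $\mathcal{B}$.
The point remains feasible, and by Lemma~\ref{lem:move} its residual is at most $\Delta+M^{O(1)}\eta$.

\emph{The search.}
Color each factor by its kind and by the polynomial it belongs to.
The degree constraints are then constraints on the type.
Enumerate the $\eta^{-O(1)}$ choices of an admissible type and of $s_1,s_2$.
Since
\[
\omega_m-\beta=\omega_m\,\overline{(1-\bar\beta\omega_m)},
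\]
the sample $F_i(\omega_m)$ is the product of $e^{s_i}$, a known power of $\omega_m$, and the exponential of a sum of entries of $U_\nu(m)$ and their conjugates.
On each edge of the graph of Proposition~\ref{prop:graph}, substitute $V_m$ for $U_\nu(m)$ in this expression.
Take $\ell_m$ of the two resulting approximate samples as the length of the edge, computed to within $\eta^2$.
Find a shortest path over all the enumerated choices, and return the polynomials defined by its configuration and by $s_1,s_2$.

\emph{Correctness.}
An error $O(M^2\eta)$ in the potentials multiplies each sample by $1+O(M^2\eta)$.
By part 1) of Proposition~\ref{prop:graph}, applied to the rounded minimizer, the approximate samples of the selected path have residual at most $\Delta+M^{O(1)}\eta\le2$.
In particular they are $O(\sqrt M)$.
By part 2), the samples of the returned polynomials differ from them by at most $M^{O(1)}\eta$.
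This remains true when $e^{s_1},e^{s_2}$ are rounded with relative error $\eta$.
The output is therefore feasible with $\Res\le\Delta+M^{O(1)}\eta$, which is at most $\Delta+\varepsilon$ for large $C$.
The time bound follows from $\log(1/\eta)=O(B)$.
\end{proof}

\begin{remark}[Largest degree within a tolerance]
Given a tolerance $\tau$, run the algorithm for every $D$ and keep the largest $D$ whose output has residual at most $\tau+\varepsilon$.
This $D$ is at least the degree of the GCD of every pair within distance $\tau$ of the data.
No gap in the singular values of the Sylvester matrices is required.
\end{remark}

\section{Lower bounds and signed interpolation}
\label{sec:lower}

\subsection{A signed interpolation problem}

Let $z_1,\dots,z_d$, with $d\ge2$, be distinct points of the unit circle, and let $c_1,\dots,c_d$ be nonzero complex numbers.
For $\sigma\in\{\pm1\}^d$ define
\begin{equation}\label{eq:Phi}
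\Phi(\sigma)=\min\{\|E\|:\ E\in\Pol{2d},\ E(z_i)=\sigma_ic_i\text{ for all }i\},
\qquad \Phi_*=\min_\sigma\Phi(\sigma).
\end{equation}
Put $H(z)=\prod_i(z-z_i)$.
We call an integer $K\ge d$ a \emph{size bound} if
\[
\|H\|\le K,\qquad |H'(z_i)|\ge K^{-1},\qquad K^{-1}\le|c_i|\le K\qquad\text{for all }i.
\]
Below, the $z_i$ and $c_i$ are always computable to any precision in polynomial time.

Both of our problems contain \eqref{eq:Phi}.
The idea is to place two reflected roots of a very large polynomial next to each $z_i$.
A good divisor must take exactly one root from each pair, and this choice is the sign $\sigma_i$.

\begin{proposition}\label{prop:reduction}
Consider \AGCD, or \PPR{} with fixed polarizers satisfying \eqref{eq:H}.
Given $(z_i,c_i)$ and a size bound $K$, one can compute in time polynomial in $d$ and $\log K$ a normalized instance and a number $1\le\Lambda\le K^{O(1)}$ such that
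\[
|\Lambda\Delta-\Phi_*|\le1/K .
\]
The instance has $M=2d+1$ and entries of $O(\log K)$ bits.
It has $D=d$ for \AGCD, and $N=d+1$ for \PPR.
\end{proposition}
\begin{proof}
See \ref{app:reduction}.
\end{proof}

In particular, the hard instances of \PPR{} have the standard oversampling $M=2N-1$.

\subsection{Hardness of relative approximation}

\begin{theorem}[NP-hardness]\label{thm:np}
Consider \AGCD, or \PPR{} with fixed polarizers satisfying \eqref{eq:H}.
For every fixed integer $k\ge1$, it is NP-hard to approximate $\Delta$ within a factor $2^{M^k}$.
\end{theorem}
\begin{proof}
We reduce from the partition problem \cite{karp}: given positive integers $v_1,\dots,v_d$, decide whether $\sum_i\sigma_iv_i=0$ for some signs $\sigma_i$.
For a small $\delta>0$, put $z_i=e^{\jmath i\delta}$ and $c_i=v_iH'(z_i)$.

If $\sum_i\sigma_iv_i=0$, the Lagrange interpolant of the values $\sigma_ic_i$ is
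\[
\sum_i\sigma_iv_i\frac{H(z)}{z-z_i}=\sum_i\sigma_iv_i\Big(\frac{H(z)}{z-z_i}-(z-1)^{d-1}\Big).
\]
Since $|z_i-1|\le d\delta$, this gives $\Phi_*\le\delta d^22^d\sum_iv_i$.

Suppose instead that there is no partition.
Then every $E$ admissible in \eqref{eq:Phi} has divided difference
$\sum_iE(z_i)/H'(z_i)=\sum_i\sigma_iv_i$ of modulus at least one.
The divided difference of $z^l$ is a sum of $\binom{l}{d-1}\le2^l$ monomials in the $z_i$.
By the Cauchy--Schwarz inequality, $\Phi_*\ge2^{-2d-1}$.

Choose $\log(1/\delta)$ polynomial in the input length, so that the second bound exceeds the first by a factor of at least $8\cdot4^{M^k}$.
As $(\delta/2)^d\le|H'(z_i)|\le2^d$, there is a size bound $K\ge1/\delta$ with $\log K$ polynomial.
Proposition~\ref{prop:reduction} transfers the gap to $\Delta$, with the loss of a factor at most $4$.
\end{proof}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method always returns a residual within a factor $2^{M^k}$ of the best one.
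This covers any polynomial-time combination of singular value decompositions, convex relaxations and descent steps.

\subsection{Dependence on the accuracy}

The previous reduction clusters all the points $z_i$, and so needs more bits of accuracy than it has variables.
It does not exclude a running time polynomial in $M/\varepsilon$.
We now spread the points almost evenly and encode the instance in their small displacements.

Let $M=2d+1$, $\phi_i=2\pi i/M\in(0,\pi)$ and $x_i=\cot\phi_i$ for $1\le i\le d$.
For real $w_i$ and complex $a_i$, define
\begin{equation}\label{eq:J}
J(\sigma)=\sum_{i\ne k}\sigma_i\sigma_k\real(a_i\bar a_k)\,\frac{w_i-w_k}{x_i-x_k}.
\end{equation}
The quotients form a Loewner matrix \cite{loewner}.
We denote it by $\mathbf{L}$, with zeros on the diagonal.

\begin{lemma}\label{lem:gram}
Let $K_0\ge d$ bound all $|w_i|$, $|a_i|$ and $|a_i|^{-1}$.
One can compute data $(z_i,c_i)$ with a size bound $K=K_0^{O(1)}$ such that any approximation of $\Phi_*$ within $3/K$ yields $\min_\sigma J(\sigma)$ within $1/5$.
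\end{lemma}
\begin{proof}
Let $\delta=K_0^{-C}$, with $C$ a large constant, and put
\[
\varphi_i=\phi_i+\delta w_i,\qquad z_i=e^{2\jmath\varphi_i},\qquad c_i=z_i^d\,a_i\sin\phi_i .
\]
The formula for a minimum-norm solution gives $\Phi(\sigma)^2=\mathbf{c}_\sigma^\herm\mathbf{G}^{-1}\mathbf{c}_\sigma$, where $\mathbf{c}_\sigma=(\sigma_ic_i)_i$ and $G_{ik}=\sum_{l=0}^{2d}(z_i\bar z_k)^l$.
We have $G_{ii}=M$.
Since $M\phi_i\in2\pi\Z$, for $i\ne k$ we have
\[
G_{ik}=z_i^d\bar z_k^{\,d}\,\frac{\sin(M\delta(w_i-w_k))}{\sin(\varphi_i-\varphi_k)}.
\]
Moreover, $\sin(\phi_i-\phi_k)=-(x_i-x_k)\sin\phi_i\sin\phi_k$, and each of these three sines has modulus at least $1/M$.
With $\mathbf{Z}=\operatorname{diag}(z_i^d)$ and $\mathbf{S}=\operatorname{diag}(\sin\phi_i)$, it follows that
\[
\mathbf{G}=M\,\mathbf{Z}\big(\mathbf{I}-\delta\,\mathbf{S}^{-1}\mathbf{L}\mathbf{S}^{-1}+O(\delta^2K_0^{O(1)})\big)\mathbf{Z}^\herm,
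\]
where the exponent does not depend on $C$.
Inverting, for large $C$ we obtain
\begin{equation}\label{eq:expansion}
\Big|M\Phi(\sigma)^2-\sum_i|c_i|^2-\delta J(\sigma)\Big|\le\delta/10\qquad\text{for every }\sigma .
\end{equation}

It remains to bound $H$.
The points $z_i$ are at least $2/M$ apart, and an arc of length $\theta$ contains $d\theta/(2\pi)+O(1)$ of them.
For $z$ on the unit circle, the function $\zeta\mapsto\log\max(|z-\zeta|,1/M)$ on the circle has mean $O(1/M)$ and total variation $O(\log M)$.
Summation by parts shows that its sum over the points $z_i$ is $O(\log M)$.
The truncation affects only a point nearest to $z$.
Hence $|H(z)|\le M^{O(1)}$ on the circle and $|H'(z_i)|\ge M^{-O(1)}$.
A large power $K$ of $K_0$ is therefore a size bound.
Since $\Phi_*\le K_0^{O(1)}$, we may also take $K$ so large that an error $3/K$ in $\Phi_*$ changes $M\Phi_*^2$ by at most $\delta/20$.
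We conclude by \eqref{eq:expansion}.
\end{proof}

The next lemma is the core of the lower bound.
The real parts of the $a_i$ will impose $r$ linear equations, each packing many clauses into its digits.
The imaginary parts will force groups of signs to agree.

\begin{lemma}\label{lem:sat}
Consider a 3-SAT formula, and let $n$ be one plus its number of variables plus twice its number of clauses.
Assume that $n$ is large and $d\ge n^8$.
In time polynomial in $d$ one can construct $w_i$, $a_i$ and a number $J_0$ such that
\[
\min_\sigma J\le J_0+\tfrac1{10}\ \text{ if the formula is satisfiable},\qquad
\min_\sigma J\ge J_0+\tfrac9{10}\ \text{ otherwise}.
\]
The bound $K_0$ of Lemma~\ref{lem:gram} can be taken with $\log K_0=O(\log d+\sqrt{n\log n})$.
\end{lemma}
\begin{proof}
\emph{Packing the clauses.}
Use one sign per variable, two slack signs per clause, and one further sign $\tau_1$ that stands for ``true''.
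Call these $n$ signs $\tau_1,\dots,\tau_n$.
For each clause, require that its three literals and its two slack signs add up to $\tau_1$.
The slack signs can achieve this exactly when some literal equals $\tau_1$.
We obtain at most $n$ homogeneous equations whose left-hand sides are integers of modulus at most $6$.

Let $r=\lceil\sqrt{n/\log n}\,\rceil$.
Split the equations into $r$ groups of size at most $\lceil n/r\rceil$, and add the equations of each group with weights $1,7,7^2,\dots$.
Repeated reduction modulo $7$ shows that such a sum vanishes only when all its terms do.
This gives vectors $\mathbf{v}_1,\dots,\mathbf{v}_n\in\Z^r$, with entries of modulus $2^{O(n/r)}$, such that the formula is satisfiable if and only if $\sum_t\tau_t\mathbf{v}_t=0$ for some signs.

\emph{Choosing the indices.}
In $[0,1]$, consecutive points $x_i$ are less than $7/d$ apart.
For $1\le t\le n$ and $0\le k\le r$, choose an index $i(t,k)$ such that $x_{i(t,k)}$ is within $7/d$ of $t/(n+1)+kn^{-7}$.
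Call $i(t,0)$ the \emph{leader} of group $t$, and the other $r$ indices its \emph{followers}.
Write $i^*$ for the leader of a follower $i$.
The chosen points lie in $[0,1]$ and are at least $n^{-8}$ apart.
Each group has diameter at most $2n^{-6}$, and different groups are at least $1/(2n)$ apart.

\emph{Choosing the parameters.}
Let $W(x)=\sum_{l=1}^r(l+1-x)^{-1}$.
On $[0,1]$ we have $1/2\le W\le r$ and
\begin{equation}\label{eq:loewner}
\frac{W(x)-W(x')}{x-x'}=\sum_{l=1}^r\frac1{(l+1-x)(l+1-x')}.
\end{equation}
For the followers of group $t$, define real numbers $p_i$ by the Cauchy system
\begin{equation}\label{eq:cauchy}
\sum_{k=1}^r\frac{p_{i(t,k)}}{l+1-x_{i(t,k)}}=v_t[l],\qquad l=1,\dots,r .
\end{equation}
Each entry of the inverse of this Cauchy matrix is a quotient of products of $O(r)$ differences, all of modulus between $n^{-8}$ and $n+1$.
Hence $|p_i|\le n^{O(r)}2^{O(n/r)}=2^{O(\sqrt{n\log n})}$.
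For a small $\theta>0$, set
\[
(w_i,a_i)=
\begin{cases}
\Big(W(x_i),\ p_i-\jmath\theta\,\dfrac{x_i-x_{i^*}}{2W(x_i)}\Big)&\text{if $i$ is a follower},\\[2mm]
(0,\ \jmath/\theta)&\text{if $i$ is a leader},\\
(0,\ \theta)&\text{otherwise}.
\end{cases}
\]

\emph{Evaluating $J$.}
Pairs containing no follower contribute nothing to \eqref{eq:J}.
A follower $i$ and a leader $k$, counted in both orders, contribute
\[
-\sigma_i\sigma_k\,\frac{x_i-x_{i^*}}{x_i-x_k}.
\]
This is $-\sigma_i\sigma_{i^*}$ if $k=i^*$.
Otherwise it has modulus at most $4n^{-5}$, and there are at most $n^3$ such terms.
The real parts $p_i$ of the followers contribute a sum of squares by \eqref{eq:loewner}, minus its diagonal, which does not depend on $\sigma$.
All remaining terms contain a positive power of $\theta$, and their total is at most $\theta\,d^{O(1)}(1+\max|p_i|)$.

We can thus choose $\theta$ with $\log(1/\theta)=O(\log d+\sqrt{n\log n})$ so that, up to an error of at most $1/10$,
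\[
J(\sigma)=J_0+\sum_{l=1}^r\Big(\sum_{i\text{ follower}}\frac{\sigma_ip_i}{l+1-x_i}\Big)^2
+\sum_{i\text{ follower}}(1-\sigma_i\sigma_{i^*}),
\]
where $J_0=-nr-\sum_{l}\sum_{i\text{ follower}}p_i^2/(l+1-x_i)^2$.
If some follower disagrees with its leader, the last sum is at least $2$.
Otherwise each group has a common sign $\tau_t$, and by \eqref{eq:cauchy} the two sums add up to the integer $\|\sum_t\tau_t\mathbf{v}_t\|^2$.
This proves the gap.
Finally, $|a_i|\ge\theta n^{-O(1)}$ for every $i$, which together with the upper bounds above gives the bound on $K_0$.
\end{proof}

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be decided in time subexponential in the number of variables.
By the sparsification lemma \cite{ipz}, it implies that 3-SAT cannot be decided in time $2^{o(n)}$, with $n$ as in Lemma~\ref{lem:sat}.

\begin{theorem}[Quasi-polynomial time is necessary]\label{thm:eth}
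Assume ETH.
Consider normalized instances of \AGCD, or of \PPR{} with fixed polarizers satisfying \eqref{eq:H}.
\begin{enumerate}
\item[1)] No deterministic algorithm computes $\varepsilon$-solutions in time $2^{o(B^2/\log B)}$, even when $M\le B^{16}$.
\item[2)] There is a constant $C$ such that no deterministic algorithm computes $M^{-C}$-solutions in time $M^{o(\log M/\log\log M)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sat}, Lemma~\ref{lem:gram} and Proposition~\ref{prop:reduction} in turn.
The residual of an $\varepsilon$-solution with $\varepsilon\le1/(\Lambda K)$ gives $\Phi_*$ within $2/K$, and therefore decides the formula.
Here $\log(\Lambda K)=O(\log d+\sqrt{n\log n})$, and the reduction takes time polynomial in $d$.

For 1), take $d=n^8$, and take $B$ to be a large constant times $\sqrt{n\log n}$.
Then $M\le B^{16}$ and $B^2/\log B=\Theta(n)$.
For 2), take $d=\lceil2^{\sqrt{n\log n}}\rceil$.
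Then $\Lambda K\le M^C$ for a constant $C$, and $\log^2M/\log\log M=\Theta(n)$.
In both cases such an algorithm would decide 3-SAT in time $2^{o(n)}$.
\end{proof}

\begin{remark}[Comparison of the bounds]\label{rem:gap}
For $M\le B^{16}$, Theorem~\ref{thm:upper} gives time $2^{O(B^2\log B)}$, so the exponent is $B^{2+o(1)}$ under ETH.
For $\varepsilon=M^{-C}$, the upper bound is $M^{O(\log^2M)}$, while Theorem~\ref{thm:eth} only excludes $M^{o(\log M/\log\log M)}$.
We do not close this second gap.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that least-squares polarimetric phase retrieval and the complex approximate GCD problem can be solved globally, to additive accuracy $\varepsilon$ on normalized data, in time quasi-polynomial in $M/\varepsilon$.
Under ETH neither can be solved in time polynomial in $M/\varepsilon$, and relative approximation is NP-hard.
The second polarization component thus makes the noiseless problem generically unique, but it removes the tractability that scalar least squares enjoys.

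These are worst-case results.
The algorithm is not meant for direct use, and the hard instances are close to signals of constant polarization, so they do not contradict the good high-SNR behavior reported in \cite{flamant}.
Natural next questions are the gap in Remark~\ref{rem:gap}, the case of real coefficients, and whether a sweep with short lists gives useful starting points for gradient methods at low SNR.

\appendix
\section{Proof of Proposition~\ref{prop:reduction}}
\label{app:reduction}

Write $a\lesssim a'$ for $a\le K^{O(1)}a'$.
Let $\gamma=K^{-C_1}$, where $C_1$ is a sufficiently large constant.
The exponents hidden in $\lesssim$ do not depend on $C_1$.
For $F\in\Pol{d}$, let $\widetilde F(z)=z^d\,\overline{F(1/\bar z)}$.

\paragraph{Interpolation near the points $z_i$}
On the disc $|z|\le1+1/d$, a polynomial $F\in\Pol{2d}$ and its first two derivatives have modulus $\lesssim\|F\|$.
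By Lemma~\ref{lem:move}, the Lagrange polynomials $L_i=H/((z-z_i)H'(z_i))$ have norm $\lesssim1$.
Hence $\Phi(\sigma)\lesssim1$.
Since $L_i(z_i)-L_i(z_k)=1$, we also get $|z_i-z_k|\gtrsim1$ for $i\ne k$.

Let $|\alpha_k-z_k|\le2\gamma$ for all $k$, and put $h=\prod_k(z-\alpha_k)$.
Lemma~\ref{lem:move} gives $\|h\|\lesssim1$.
Comparing factor by factor gives
\begin{equation}\label{eq:product}
\prod_{k\ne i}|z-\alpha_k|\ge\tfrac12|H'(z_i)|\gtrsim1\qquad\text{when }|z-z_i|\le2\gamma .
\end{equation}
So the Lagrange polynomials of the points $\alpha_i$ also have norm $\lesssim1$.
If $h$ divides $F\in\Pol{2d}$, partial fractions and Lemma~\ref{lem:move} give
\begin{equation}\label{eq:division}
\|F/h\|=\Big\|\sum_i\frac{F}{h'(\alpha_i)(z-\alpha_i)}\Big\|\lesssim\|F\|.
\end{equation}

\paragraph{Two polynomials}
With $H_+=\prod_i(z-e^\gamma z_i)$, define
\[
f=\gamma^{-4}H_+\widetilde H_+,\qquad g=\gamma^{-1}\sum_ic_i\,(z/z_i-1)\,L_i^2 .
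\]
Both belong to $\Pol{2d}$.
The roots of $f$ are $e^{\pm\gamma}z_i$.
Let $\mathcal{D}_i^\pm$ be the disc of radius $\gamma^2$ around $e^{\pm\gamma}z_i$.
These $2d$ discs are disjoint and do not meet the unit circle.
Let $E_\sigma$ attain $\Phi(\sigma)$ in \eqref{eq:Phi}.
We need four facts.

\begin{enumerate}
\item[(a)] \emph{If $F\in\Pol{2d}$ and $\|F-f\|\le\gamma^{-1/2}$, then $F$ has exactly one root in each disc.}
By \eqref{eq:product}, $|f|\gtrsim\gamma^{-4}\gamma^2\gamma=\gamma^{-1}$ on the boundary of each disc, so Rouch\'e's theorem applies.

\item[(b)] \emph{If $\alpha\in\mathcal{D}_i^\pm$, then $|g(\alpha)\mp c_i|\lesssim\gamma$.}
This follows from Taylor's formula, because $g(z_i)=0$, $z_ig'(z_i)=c_i/\gamma$ and $\|g\|\lesssim\gamma^{-1}$.

\item[(c)] \emph{Let $Q,R_1,R_2\in\Pol{d}$, with $\|f-QR_1\|$ and $\|g-QR_2\|$ at most $\gamma^{-1/2}$.
Then there is $\sigma$ such that $Q$ has one root in each $\mathcal{D}_i^{\sigma_i}$, and $\Phi_*-\|g-QR_2\|\lesssim\gamma^{1/2}$.}
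By (a), $QR_1$ has degree $2d$, so $Q$ has $d$ roots in distinct discs.
Let $E=g-QR_2$.
If $Q$ has a root $\alpha\in\mathcal{D}_i^\pm$, then $E(\alpha)=g(\alpha)$, so (b) gives
\[
|E(z_i)\mp c_i|\lesssim\gamma+\gamma\|E\|\lesssim\gamma^{1/2}.
\]
As $|c_i|\ge1/K$, both signs cannot occur for the same $i$.
So exactly one occurs for each $i$.
Correcting $E$ with the $L_i$, by a polynomial of norm $\lesssim\gamma^{1/2}$, makes it admissible in \eqref{eq:Phi}.

\item[(d)] \emph{If $Q$ has degree $d$ and one root in each $\mathcal{D}_i^{\sigma_i}$, then $\|g-QR_2-E_\sigma\|\lesssim\gamma$ for some $R_2\in\Pol{d}$.}
By (b), $|g-E_\sigma|\lesssim\gamma$ at the roots of $Q$.
Subtracting the Lagrange interpolant of these values from $g-E_\sigma$ leaves a multiple of $Q$.
\end{enumerate}

\paragraph{The instance of \AGCD}
Take $(A_1,A_2)=(f,g)$ and $D=d$.
Let $\sigma$ be optimal, and put $Q=\prod_i(z-e^{\sigma_i\gamma}z_i)$ and $R_1=f/Q$.
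Then (d) gives $\Delta-\Phi_*\lesssim\gamma$.
In particular $\Delta\le\gamma^{-1/2}$, so (c) applies to a minimizer.
Hence $|\Delta-\Phi_*|\lesssim\gamma^{1/2}$.

\paragraph{A reference polarization}
By \eqref{eq:H}, $q(\mathbf{E})=\sum_p(\mathbf{b}_p^\top\mathbf{E}\,\overline{\mathbf{b}_p})^2$ is a positive definite quadratic form on Hermitian matrices.
For an orthonormal basis $(\mathbf{u},\mathbf{v})$ of $\C^2$, let $\mathbf{T}(w)=w\,\mathbf{v}\mathbf{u}^\herm+\bar w\,\mathbf{u}\mathbf{v}^\herm$.
We claim that the basis can be chosen so that, for some $\kappa>0$,
\begin{equation}\label{eq:isotropy}
\min_{t\in\R}\ q\big(t\,\mathbf{u}\mathbf{u}^\herm+\mathbf{T}(w)\big)=\kappa|w|^2\qquad\text{for all }w\in\C .
\end{equation}
The matrices $\mathbf{u}\mathbf{u}^\herm$ form a two-dimensional sphere, the Poincar\'e sphere, and the matrices $\mathbf{T}(w)$ form its tangent plane at $\mathbf{u}\mathbf{u}^\herm$.
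The left-hand side of \eqref{eq:isotropy} is a continuous field of positive definite quadratic forms on these planes.
If it were nowhere proportional to $|w|^2$, its major axes would form a continuous line field on the sphere.
No such field exists, which proves the claim.
The condition is semialgebraic over the real algebraic numbers, so we may fix a basis with algebraic entries.
The minimizing $t$ is real-linear in $w$, and we denote it by $t(w)$.

\paragraph{The instance of \PPR}
Take $N=d+1$, $M=2d+1$ and $y_{m,p}=\mathbf{b}_p^\top\mathbf{Y}(\omega_m)\overline{\mathbf{b}_p}$, where
\[
\mathbf{Y}(\omega)=\omega^{-d}f(\omega)\,\mathbf{u}\mathbf{u}^\herm+\mathbf{T}\big(\omega^{-d}g(\omega)\big).
\]
Change coordinates by writing the unknown as $X_1\mathbf{u}+X_2\mathbf{v}$.
With $E_1=f-X_1\widetilde X_1$ and $E_2=g-X_2\widetilde X_1$, we have
\begin{equation}\label{eq:respol}
\Res^2=\sum_mq\Big(\omega_m^{-d}E_1(\omega_m)\,\mathbf{u}\mathbf{u}^\herm
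+\mathbf{T}\big(\omega_m^{-d}E_2(\omega_m)\big)-|X_2(\omega_m)|^2\,\mathbf{v}\mathbf{v}^\herm\Big).
\end{equation}

Suppose that $\|E_1\|,\|E_2\|\le\gamma^{-1/2}$.
By (c), $\widetilde X_1=\lambda h$, with $h$ as in \eqref{eq:division}.
The coefficient of $z^d$ in $X_1\widetilde X_1$ is $|\lambda|^2\|h\|^2\ge\gamma^{-4}-\gamma^{-1/2}$, so $|\lambda|\gtrsim\gamma^{-2}$.
Then \eqref{eq:division} gives $\|X_2\|\lesssim\|g-E_2\|/|\lambda|\lesssim\gamma$.
For such signals, dropping the term in $\mathbf{v}\mathbf{v}^\herm$ from \eqref{eq:respol} changes $\Res$ by $\lesssim\gamma^2$.

For the upper bound, let $\sigma$ be optimal.
Define $E_1\in\Pol{2d}$ by $\omega^{-d}E_1(\omega)=t(\omega^{-d}E_\sigma(\omega))$ on the unit circle, so that $\|E_1\|\lesssim1$.
By (a), the real trigonometric polynomial $\omega^{-d}(f-E_1)(\omega)$ has no zero on the circle.
Its mean is positive, so it is positive.
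The roots of $f-E_1$ form $d$ reflected pairs, one in each $\mathcal{D}_i^+\cup\mathcal{D}_i^-$.
By the Fej\'er--Riesz factorization, in which either root of each pair may be selected, $f-E_1=X_1\widetilde X_1$ with the roots of $\widetilde X_1$ in the discs $\mathcal{D}_i^{\sigma_i}$.
By (d), some $X_2$ has $\|E_2-E_\sigma\|\lesssim\gamma$.
Now \eqref{eq:isotropy}, \eqref{eq:respol} and Parseval's identity give $\Delta/\sqrt{\kappa M}-\Phi_*\lesssim\gamma$.

For the lower bound, take a minimizer.
As $q$ is positive definite, \eqref{eq:respol} gives $\|E_1\|,\|E_2\|\lesssim1$.
We may therefore drop the term in $\mathbf{v}\mathbf{v}^\herm$.
Then \eqref{eq:isotropy} gives $\|E_2\|-\Delta/\sqrt{\kappa M}\lesssim\gamma^2$, and (c) gives $\Phi_*-\|E_2\|\lesssim\gamma^{1/2}$.
After dividing the data by $\sqrt{\kappa M}$, we again have $|\Delta-\Phi_*|\lesssim\gamma^{1/2}$.

\paragraph{Normalization}
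Choose $C_1$ so that $|\Delta-\Phi_*|\le1/(2K)$.
The data then have norm $K^{O(1)}$.
Divide them by a power of two $\Lambda\le K^{O(1)}$ to bring their norm below $1/2$, and round them with total error at most $1/(2K\Lambda)$.
Since $\Delta$ is homogeneous and $1$-Lipschitz, the resulting instance has the stated properties.
All the formulas involved can be evaluated to the required precision in time polynomial in $d$ and $\log K$. \qed

\end{document}
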